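\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ord}{\mathcal O}
\newcommand{\BB}{\mathbb B}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\allowdisplaybreaks

\begin{document}

\title{Sharp Closeness of Solutions for Singularly Perturbed Systems Whose Boundary Layer Converges to a Smooth Closed Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider singularly perturbed systems whose boundary-layer solutions approach a closed curve exponentially fast. The curve need not be a limit cycle: it may carry equilibria, which may appear and vanish as the slow state moves. Suppose that the boundary-layer vector field and the curve are of class $\CC^r$ with $r\ge2$, that the system and its average are Lipschitz, and that the time averages of the slow vector field converge uniformly at the rate $s^{-a}$ with $0<a\le1$. For slow states that stay away from the boundary of the region where these assumptions hold, we show that the averaging error on a finite time interval is $\Ord(\eps^\kappa)$, where
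\[
\kappa=a\min\Big\{\frac1{3-a},\ \frac{2r-1}{2r+3}\Big\}.
\]
For every $a$ and $r$, some system attains this order in the worst case over initial states. In particular, the order $\sqrt\eps$ is guaranteed in this class exactly when $a=1$ and $r\ge5/2$.
\end{abstract}

\section{Introduction}

When the fast part of a two-time-scale system keeps oscillating, the classical reduction to an equilibrium manifold \cite[Ch.~11]{khalil} is replaced by averaging along boundary-layer solutions \cite{grammel,artstein,teel}. The quality of the average is measured by a convergence function $\gamma$: a time average of length $s$ lies within $\gamma(s)$ of its limit.

Deghat \emph{et al.} \cite{deghat} estimated the resulting error when the boundary layer converges exponentially to a bounded set $\eta$; see also the journal version \cite{deghat2}, which adds a stability analysis. The order $\Ord(\sqrt\eps)$ in \cite{deghat} is derived for doubly exponentially decaying $\gamma$. Such decay forces the slow vector field at $\eps=0$ to be independent of the fast state (Remark~\ref{rem:a}). In the example of \cite{deghat}, $\eta$ is a circle and $\gamma(s)=2/s$, and the general estimate of that paper then decays like $1/\ln\ln(1/\eps)$. This suggests a question. \emph{If $\eta$ is a closed curve and $\gamma(s)=\Ord(1/s)$, is the error $\Ord(\sqrt\eps)$, whatever the motion on the curve may be?}

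Existing results cover special motions or give much slower rates. Hyperbolic limit cycles with bounded periods are the subject of the Pontryagin--Rodygin theorem \cite{pontryagin,rink}. The theory of passage through resonance \cite{svm} lets the frequency vanish, under conditions on how its zeros are crossed. For instance, Chartier \emph{et al.} \cite{chartier} obtained $\Ord(\eps^{1/(j+1)})$ for a prescribed frequency with one zero of order $j$. For the related homogenization problem for Lipschitz scalar equations, where the phase may stop, Ibrahim and Monneau \cite{ibrahim} and Ni \cite{ni} obtained $\Ord(1/\ln(1/\eps))$.

We answer the question with no condition on the number or the degeneracy of the equilibria on the curve, and with no transversality condition. The answer is yes if the fast dynamics have at least $5/2$ derivatives, and no for each smoothness class $\CC^r$ with $2\le r<5/2$. With Lipschitz first derivatives the exact order is $\eps^{3/7}$. More generally, we find the exact worst-case order for $\gamma(s)=\Ord(s^{-a})$, for all $a\in(0,1]$ and $r\ge2$. It is never better than $\eps^{a/(3-a)}$, even for analytic fast dynamics. To our knowledge, these exponents and the threshold $5/2$ are new.

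The error is produced by a mechanism resembling a canal lock. Every frozen system is blocked by an equilibrium, but the slow motion removes the equilibrium ahead of the phase while creating another one behind it. The phase can therefore travel much farther than any frozen solution. We show that every rapid accumulation of error requires such a lock, and then count the locks that a $\CC^r$ vector field can provide. Freezing the slow state on subintervals is standard \cite{grammel,deghat}, but our subintervals are chosen by the solution. We also borrow the argument behind Glaeser's inequality \cite{glaeser} and a local length scale of the kind used by Fefferman and Phong \cite{fp}.

\vspace{0.1cm}
\emph{Notation:}
\begin{itemize}
\item $\|z\|_\eta$ is the distance from $z$ to the set $\eta$, $\BB_R$ is the closed ball of radius $R$ about $0\in\RR^n$, and $\TT=\RR/2\pi\mathbb Z$. Functions on $\TT$ are also viewed as periodic functions on $\RR$.
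\item Write $r=j+\alpha$ with $j$ an integer and $0<\alpha\le1$. A map is of class $\CC^r$ on a compact set if, near that set, its derivatives of order $j$ exist and are $\alpha$-H\"older. Thus $\CC^2$ means Lipschitz first derivatives.
\item The positive constants $c$, $C$, and those implied by $\Ord(\cdot)$, may change from line to line. They depend on the system, the domains and the horizon $T$, but not on $\eps$ or on the solution.
\item A power of two is a number $2^i$ with $i\in\mathbb Z$.
\end{itemize}

\section{Preliminaries}

We study
\begin{equation}\label{eq:sys}
\dot x=f(x,z,\eps),\qquad \eps\dot z=g(x,z,\eps),
\end{equation}
with slow state $x\in\RR^n$ and fast state $z\in\RR^m$. A signal keeps its name when written in the fast time $\tau=t/\eps$, and a prime on a signal denotes $d/d\tau$. For fixed $x$, let $\phi_b(\tau,x,z_0)$ solve the boundary-layer system $z'=g(x,z,0)$, $z(0)=z_0$. Let $M\subset\RR^m$ be compact, and let $R,\eps_1>0$, $r\ge2$ and $0<a\le1$.

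\begin{assumption}[Regularity]\label{as:1}
The maps $f$ and $g$ are Lipschitz on $\BB_R\times M\times[0,\eps_1]$, and $g(\cdot,\cdot,0)$ is of class $\CC^r$ on $\BB_R\times M$.
\end{assumption}

\begin{assumption}[Attracting closed curve]\label{as:2}
There is a $\CC^r$ map $p:\BB_R\times\TT\to M$ such that each $p(x,\cdot)$ is injective with nonvanishing derivative. Put $\eta(x)=p(x,\TT)$. There are $k_\eta,\lambda_\eta>0$ such that, for all $x\in\BB_R$, $z_0\in M$ and $\tau\ge0$, we have $\phi_b(\tau,x,z_0)\in M$ and
\[
\|\phi_b(\tau,x,z_0)\|_{\eta(x)}\le k_\eta e^{-\lambda_\eta\tau}\|z_0\|_{\eta(x)}.
\]
\end{assumption}

\begin{assumption}[Average]\label{as:3}
There are a globally Lipschitz map $f_{av}$ and a constant $\gamma_0$ such that, for all $x\in\BB_R$, $z_0\in M$ and $s>0$,
\[
\Big\|\frac1s\int_0^s f\big(x,\phi_b(\tau,x,z_0),0\big)\,d\tau-f_{av}(x)\Big\|\le\gamma(s):=\gamma_0s^{-a}.
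\]
\end{assumption}

The reduced system is $\dot x_{av}=f_{av}(x_{av})$, $x_{av}(0)=x(0)$. Fix $T>0$ and $R'<R$. A solution of \eqref{eq:sys} is \emph{admissible} if it stays in $\BB_{R'}\times M$ for $t\in[0,T]$. This takes the place of the forward invariance assumption of \cite{deghat}.

\begin{remark}\label{rem:a}
Assumption~\ref{as:3} is the averaging hypothesis of \cite{deghat} with a power law for $\gamma$. As there, the average is the same for all $z_0$, so $f(x,z,0)=f_{av}(x)$ at every boundary-layer equilibrium. The rate $1/s$ is the fastest nontrivial one. Indeed, suppose $s\gamma(s)\to0$, and integrate $f-f_{av}$ along a boundary-layer solution. Writing $\int_0^u=\int_0^{u+s}-\int_u^{u+s}$ and letting $s\to\infty$ shows that the integral over $[0,u]$ vanishes for every $u$. Hence $f(x,z_0,0)=f_{av}(x)$ for all $z_0\in M$.
\end{remark}

\section{Main result}

Define
\begin{equation}\label{eq:kappa}
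\kappa=\kappa(a,r):=a\min\Big\{\frac1{3-a},\ \frac{2r-1}{2r+3}\Big\}.
\end{equation}
Since $\kappa(a,r)=\kappa(a,5/2)$ for $r\ge5/2$, it suffices to prove the upper bound for $2\le r\le5/2$. In the four lemmas below, $r$ lies in this range, Assumptions~\ref{as:1}--\ref{as:3} hold, and $\eps$ is sufficiently small. Their proofs are in the Appendix.

The first lemma replaces the fast state by a scalar phase.

\begin{lemma}\label{lem:phase}
There are a $\CC^r$ function $G:\BB_R\times\TT\to\RR$ and a Lipschitz map $H:\BB_R\times\TT\to\RR^n$ with the following properties. For each $\xi\in\BB_R$, every solution of $y'=G(\xi,y)$ satisfies
\begin{equation}\label{eq:frozen}
\Big\|\int_0^sH(\xi,y(\tau))\,d\tau\Big\|\le Cs^{1-a},\qquad s>0.
\end{equation}
Every admissible solution satisfies $\|z\|_{\eta(x)}\le C(e^{-c\tau}+\eps)$. For $\tau\ge\tau_0:=C\ln(1/\eps)$ it has a continuously differentiable real phase $\theta(\tau)$ with
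\begin{equation}\label{eq:phase}
x'=\eps\big(f_{av}(x)+H(x,\theta)+\Ord(\eps)\big),\qquad \theta'=G(x,\theta)+\Ord(\eps).
\end{equation}
\end{lemma}

The second lemma says that $H$ is small wherever the phase moves slowly. The gradient $\nabla G$ is taken in all variables.

\begin{lemma}\label{lem:point}
There is $c_0>0$ such that at every point of $\BB_{R'}\times\TT$, with $b=\|\nabla G\|$, the following hold.
\begin{enumerate}[(i)]
\item If $b>0$ and $|G|\le c_0b^2$, then $\|H\|\le C|G|/b$.
\item For every $\lambda>0$, $\|H\|\min\{1,(\lambda b+\lambda^2)/|G|\}\le C\lambda^a$. The minimum is read as $1$ if $G=0$.
\end{enumerate}
\end{lemma}

We now partition the time axis for a given admissible solution. Put $S=\eps^{-\kappa/a}$ and $\Gamma=S^{1-a}\ge1$. By \eqref{eq:kappa},
\begin{equation}\label{eq:S}
\eps\Gamma S^2\le1,\qquad \eps^{2r-1}S^{2r+3}\le1.
\end{equation}
The \emph{gain} of a fast-time interval $I$ is $\|\int_IH(x,\theta)\,d\tau\|$. Let $K\ge1$ and $c_*\in(0,1/2)$ be constants, to be fixed in this order. Starting from $\tau_0$, let $\tau_{k+1}$ be the first time at which $I_k=[\tau_k,\tau_{k+1}]$ has length $S$, has gain $K\Gamma$, or reaches $T/\eps$. Since $H$ is bounded, the number $N_\eps$ of intervals is finite. Set
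\begin{gather*}
t_k=\eps\tau_k,\qquad x_k=x(t_k),\qquad e_k=f_{av}(x_k),\\
B(x,y)=\partial_xG(x,y)f_{av}(x),\qquad A_k=G(x_k,\cdot),\qquad B_k=B(x_k,\cdot).
\end{gather*}
Thus $A_k$ is the frozen phase velocity, and $B_k$ is its rate of change along the reduced system.

Call $I_k$ \emph{short} if it is not the last interval and its length is at most $c_*S$. Its gain is then $K\Gamma$. To a short interval we attach the power of two $\sigma$ for which its length lies in $(\sigma/2,\sigma]$, and the number $h=\eps\sigma$. Finally, define the local scale
\[
\omega(x,y)=
\begin{cases}
\|\nabla G\|,&r=2,\\
\|\nabla G\|+\big(|\partial_y^2G|+|\partial_yB|\big)^{1/(r-2)},&r>2.
\end{cases}
\]
The next lemma finds, in each short interval, a phase at which the velocity is almost zero and is being changed by the slow motion at a definite rate.

\begin{lemma}\label{lem:lock}
There is a constant $K$ such that the following holds for all sufficiently small $c_*$, with constants independent of $c_*$ and with a number $\delta=\delta(\eps)>0$ common to all $k$. For each short $I_k$ there are $\theta_k\in\RR$, a sign $\iota_k\in\{-1,1\}$ and a power of two $\ell=\ell_k\le1$ such that, with $\beta_k=|B_k(\theta_k)|$ and $U_k=[\theta_k-\ell,\theta_k+\ell]$:
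\begin{enumerate}[(a)]
\item on $U_k$ we have $\iota_kA_k\ge-h|B_k|-\delta$, $\ \|\nabla G(x_k,\cdot)\|\le C\ell$ and $|B_k|\le C\ell^{r-1}$;
\item $|A_k(\theta_k)|\le4h\beta_k$, $\ 9h^2\le9\delta\le h\beta_k$ and $\beta_k\ge c\,\ell^{2-r}/(\eps\sigma^3)$;
\item either $r>2$ and $\beta_k\ge\ell^{r-1}$ (type I), or $c\ell\le\omega(x(t),y)\le C\ell$ for all $y\in U_k$ and all $t\in[0,T]$ with $|t-t_k|\le\ell$ (type II).
\end{enumerate}
\end{lemma}

Such configurations cannot recur too often.

\begin{lemma}\label{lem:count}
With $K$ as in Lemma~\ref{lem:lock}, $N_\eps\le C/(\eps S)$.
\end{lemma}

\begin{theorem}[Sharp closeness over a finite time]\label{thm}
Let $0<a\le1$, $r\ge2$ and $T>0$, and let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}[(i)]
\item Suppose Assumptions~\ref{as:1}--\ref{as:3} hold and $R'<R$. There are $C,c,\eps^*>0$ such that, for $0<\eps\le\eps^*$, every admissible solution satisfies
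\[
\|x(t)-x_{av}(t)\|\le C\eps^\kappa,\qquad \|z(t)\|_{\eta(x(t))}\le C\big(e^{-ct/\eps}+\eps\big),\qquad t\in[0,T].
\]
\item There is a system with $n=3$, $m=2$ and with $f,g$ independent of $\eps$ that satisfies Assumptions~\ref{as:1}--\ref{as:3} and has the following property for some $R'<R$ and $c>0$. For every sufficiently small $\eps$, some admissible solution, whose initial state depends on $\eps$, satisfies
\[
\|x(T)-x_{av}(T)\|\ge c\eps^\kappa.
\]
If $\kappa=a/(3-a)$, then $g$ can be taken real analytic.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The estimate for $z$ is part of Lemma~\ref{lem:phase}. Every initial segment of an interval $I_k$ has gain at most $K\Gamma$. Hence Lemma~\ref{lem:count} gives, for $\tau_0\le\tau\le T/\eps$,
\[
\eps\Big\|\int_{\tau_0}^{\tau}H(x,\theta)\Big\|\le\eps K\Gamma N_\eps\le C\Gamma/S=C\eps^\kappa.
\]
The initial layer lasts $\eps\tau_0=\Ord(\eps\ln(1/\eps))$ in slow time, and $\kappa\le1/2$. Integrating \eqref{eq:phase}, we obtain
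\[
\|x(t)-x_{av}(t)\|\le C\int_0^t\|x(s)-x_{av}(s)\|\,ds+C\eps^\kappa.
\]
Gronwall's inequality completes the proof.

(ii) The systems are constructed in Section~\ref{sec:ex}.
\end{proof}

\section{Examples}\label{sec:ex}

In both constructions $x=(u,w,\nu)$ and $z=\varrho(\cos\theta,\sin\theta)$. As in the example of \cite{deghat}, we take $M=\{1/2\le\|z\|\le3/2\}$ and the radial boundary-layer equation $\varrho'=1-\varrho$, which here also holds for $\eps>0$. The other equations do not involve $\varrho$, so Assumption~\ref{as:2} holds with $\eta$ the unit circle. The other assumptions will hold for every $R$. The solutions considered are bounded on $[0,T]$ uniformly in $\eps$, so they are admissible for large $R'$. We use, for $\mu>0$,
\begin{equation}\label{eq:int}
\int_0^\pi\frac{d\varphi}{\cos^2\varphi+\mu^2}=\frac{\pi}{\mu\sqrt{1+\mu^2}},\qquad
\int_0^\pi\frac{d\varphi}{(\cos^2\varphi+\mu^2)(\sin^2\varphi+\mu^2)}\le\frac{2\pi}\mu.
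\end{equation}
The second formula follows from the first by partial fractions.

\subsection{A lock driven by the averaging error}

Choose an even integer $j\ge1/a$, put $\mu=\nu^j$ and $P=\sin^2\theta+u\cos\theta$, and consider
\[
\dot u=-\mu^aP\sin\theta,\qquad \dot w=\mu^aP,\qquad \dot\nu=0,\qquad \eps\dot\theta=(\cos^2\theta+\mu^2)P.
\]
Here $g$ is analytic, and $f$ is Lipschitz on $\BB_R\times M$.

Freeze $x$. If $\mu=0$, then $f=0$. Let $\mu>0$. Since $P$ takes the values $u$ and $-u$ at $\theta=0$ and $\theta=\pi$, it has a zero. So the frozen phase is monotone and moves by at most $2\pi$. By \eqref{eq:int},
\[
\int_0^s\|f\|\,d\tau\le C\min\{\mu^as,\mu^{a-1}\}\le Cs^{1-a}.
\]
Thus Assumption~\ref{as:3} holds with $f_{av}=0$.

Start the full system at $u=w=0$, $\theta=\pi/2$ and $\mu=\eps^{1/(3-a)}\le1$. Since $\eps\mu^{a-1}=\mu^2$, the equation for $u$ integrates to
\[
u=\mu^2\arctan(\mu^{-1}\cos\theta).
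\]
Hence $u\cos\theta\ge\frac12\mu^2\cos^2\theta$, and so $P\ge\frac12(\sin^2\theta+\mu^2)$. By \eqref{eq:int}, each advance of $\theta$ by $\pi$ takes fast time at most $4\pi/\mu$ and adds at least $\eps\mu^{a-1}$ to the increasing function $w$. For small $\eps$,
\[
w(T)\ge\Big\lfloor\frac{\mu T}{4\pi\eps}\Big\rfloor\eps\mu^{a-1}\ge c\mu^a=c\,\eps^{a/(3-a)}.
\]
The reduced solution has $w=0$. This proves Theorem~\ref{thm}(ii) when $\kappa=a/(3-a)$.

\begin{remark}
For $a=1$, the order $\sqrt\eps$ can occur from every initial state if $g$ depends on $\eps$. Take $\dot x=1-\cos\theta$ and the saddle-node phase equation $\eps\dot\theta=1-\cos\theta+\eps$, familiar from \cite{ek}. Assumption~\ref{as:3} holds with $a=1$ and $f_{av}=0$. The phase has fast-time period $2\pi/\sqrt{2\eps+\eps^2}$, so $x(T)-x(0)=T\sqrt{2\eps}+\Ord(\eps)$.
\end{remark}

\subsection{Many small locks driven by the reduced motion}

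It remains to treat the case $(2r-1)/(2r+3)<1/(3-a)$. Then $r<5/2$ and $a>2/3$, so $a(r-\frac12)\ge1$. For powers of two $N\ge32$, let
\[
S_N=N^{r-1/2},\qquad P_N=\sin^2(N\theta)+\cos(N\theta)\sin(Nu-\theta)+8/N.
\]
Let $\chi:\RR\to[0,1]$ be smooth and supported in $[0.9,1.1]$, with $\chi(1)=1$. Consider
\[
\dot u=1,\qquad \dot w=\sum_N\chi(N\nu)S_N^{-a}P_N,\qquad \dot\nu=0,\qquad
\eps\dot\theta=\sum_N\chi(N\nu)N^{-r}\Big(\cos^2(N\theta)+\frac1N\Big)P_N.
\]
The terms of each sum have disjoint supports. In the last sum, derivatives of order $i$ of the $N$th term are $\Ord(N^{i-r})$, so $g$ is of class $\CC^r$. Since $NS_N^{-a}\le1$, $f$ is Lipschitz.

We claim that $P_N$ has a zero in every $\theta$-interval of length $14\pi/N$. The set where $|\sin(Nu-\theta)|\le8/N$ consists of intervals of length at most $8\pi/N$ whose centers are $\pi$ apart. So the given interval contains two consecutive multiples of $\pi/N$ that lie in one component of the complement of this set. At one of them $P_N<0$, and midway between them $P_N>0$. This proves the claim.

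Freeze $x$ with $\chi(N\nu)>0$. By the claim, $\varphi=N\theta$ moves monotonically by at most $14\pi$. By \eqref{eq:int} with $\mu^2=1/N$,
\[
\int_0^s\chi(N\nu)S_N^{-a}|P_N|\,d\tau\le C\min\{S_N^{-a}s,\ S_N^{-a}N^{r-1}N^{1/2}\}\le Cs^{1-a}.
\]
Thus Assumption~\ref{as:3} holds with $f_{av}=(1,0,0)$.

Given a small $\eps$, take the largest $N$ with $2\eps N^2S_N\le1$. Start at $u=w=\theta=0$ and $\nu=1/N$. We show that the lag $\psi=N^2u-\varphi$ stays below $4$. Otherwise there is a fast-time interval, of length $s$ say, on which $\psi$ goes from $0$ to $4$ within $[0,4]$. There $|\sin(Nu-\theta)|\le4/N$, so
\[
\varphi'\ge N^{1-r}(\cos^2\varphi+1/N)(\sin^2\varphi+1/N).
\]
By \eqref{eq:int}, an advance of $\varphi$ by $\pi$ takes time at most $2\pi S_N$. Hence $\varphi$ increases by at least $s/(2S_N)-\pi$, while $N^2u$ increases by $\eps N^2s\le s/(2S_N)$. So $\psi$ increases by at most $\pi<4$, a contradiction.

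Consequently $\varphi(T)\ge N^2T-4$. By \eqref{eq:int} and the maximality of $N$,
\[
w(T)=\eps S_N^{-a}N^{r-1}\int_0^{\varphi(T)}\frac{d\varphi}{\cos^2\varphi+1/N}
\ge c\,\eps N^2S_N^{1-a}\ge cS_N^{-a}\ge c\,\eps^{a(2r-1)/(2r+3)}.
\]
The reduced solution again has $w=0$. This completes the proof of Theorem~\ref{thm}(ii).

\section{Conclusion}

Under Assumptions~\ref{as:1}--\ref{as:3}, the worst-case averaging error for an attracting closed curve is of exact order $\eps^{\kappa(a,r)}$. The two terms in \eqref{eq:kappa} come from the two ways of operating a lock: by the averaging error itself, or by the reduced motion acting on fine structure in the fast vector field. We have not treated $r<2$. We have also not determined how the second term changes when $f$ is required to be as smooth as $g$.

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:phase}}

Mollifications $\tilde p$ of $p$ converge to $p$ together with their first derivatives, and their second derivatives are uniformly bounded. So the curves $\tilde p(x,\cdot)$ have tubular neighborhoods whose radius does not depend on $x$ or on the mollification, once it is fine enough. On such a neighborhood, let $\Theta(x,z)\in\TT$ be the parameter of the point of the curve nearest to $z$. This map is smooth. Fix a mollification so fine that $y\mapsto\Theta(x,p(x,y))$ and its derivative are close to those of the identity. It is then a diffeomorphism of $\TT$, and its inverse is of class $\CC^r$ in $(x,y)$. After reparametrizing $p$, we may assume $\Theta(x,p(x,y))=y$. Define
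\[
G(x,y)=\partial_z\Theta\big(x,p(x,y)\big)\,g\big(x,p(x,y),0\big),\qquad
H(x,y)=f\big(x,p(x,y),0\big)-f_{av}(x).
\]
These maps have the stated regularity. By Assumption~\ref{as:2}, $\eta(\xi)$ is forward invariant, and the boundary-layer solutions on it are $p(\xi,y(\tau))$ with $y'=G(\xi,y)$. So \eqref{eq:frozen} follows from Assumption~\ref{as:3}.

Let $d_\eta(\tau)=\|z(\tau)\|_{\eta(x(\tau))}$, and choose $s_0>0$ with $k_\eta e^{-\lambda_\eta s_0}\le1/2$. For $0\le s\le s_0$, Gronwall's inequality gives $z(\tau+s)=\phi_b(s,x(\tau),z(\tau))+\Ord(\eps)$. In the same time the curve $\eta(x)$ moves by $\Ord(\eps)$. Hence
\[
d_\eta(\tau+s)\le k_\eta e^{-\lambda_\eta s}d_\eta(\tau)+C\eps,
\]
and iteration gives $d_\eta(\tau)\le C(e^{-c\tau}+\eps)$. For $\tau\ge\tau_0$ this is $\Ord(\eps)$. Let $\theta$ be a continuous real lift of $\Theta(x,z)$. Then $z=p(x,\theta)+\Ord(\eps)$, and \eqref{eq:phase} follows from the chain rule and Assumption~\ref{as:1}. \hfill$\Box$

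\subsection*{Proof of Lemma~\ref{lem:point}}

By \eqref{eq:frozen}, $H$ vanishes at every zero of $G$ in $\BB_R\times\TT$. So we may assume $G\ne0$ at the given point $(x,y)$.

(i) Move a distance $2|G|/b\le2c_0b$ in the direction of $-\operatorname{sgn}(G)\nabla G$. For small $c_0$ the segment stays in $\BB_R\times\TT$. The linear part of the change in $G$ is $-2G$, and the remainder is at most $C|G|^2/b^2\le Cc_0|G|\le|G|$. So the segment contains a zero of $G$. Since $H$ is Lipschitz, (i) follows.

(ii) Put $d=|G|/(b+|G|^{1/2})$, a bounded quantity. We claim that $\|H\|\le Cd^a$. If $|G|\le c_0b^2$, this follows from (i). Otherwise $b\le Cd$ and $|G|\le Cd^2$, so $|G(x,\cdot)|\le Cd^2$ on $[y-d,y+d]$. The frozen solution from $y$ stays in this interval for a time $s=c/d$. By \eqref{eq:frozen}, $s\|H(x,y)\|\le Cs^{1-a}+Csd$, which proves the claim.

If $d\le\lambda$, the claim gives (ii). If $d>\lambda$, then $(\lambda b+\lambda^2)/|G|\le\lambda/d+\lambda^2/d^2\le2\lambda/d$, and $\lambda d^{a-1}\le\lambda^a$. \hfill$\Box$

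\subsection*{Proof of Lemma~\ref{lem:lock}}

Fix a short interval $I_k$ and write $A=A_k$, $B=B_k$. In this proof the constants depend on neither $K$ nor $c_*$.

\emph{Step 1: a local model.} On $I_k$ we have $\|x-x_k\|\le Ch$ and, by \eqref{eq:phase} and the definition of $I_k$,
\[
x=x_k+\eps(\tau-\tau_k)e_k+\Ord(h^2+\eps K\Gamma).
\]
By \eqref{eq:S}, each of $h^2$, $\eps$ and $\eps\Gamma$ is at most $S^{-2}$. Put $\delta=C_1KS^{-2}$ and $V=h|B|+\delta$. For large $C_1$ we have $h^2\le\delta$, and Taylor's formula gives
\begin{equation}\label{eq:model}
|\theta'-A(\theta)|\le V(\theta)\ \text{ on }I_k,\qquad |G(x_k\pm2he_k,\cdot)-A\mp2hB|\le\delta.
\end{equation}
The points $x_k\pm2he_k$ lie in $\BB_R$ for small $\eps$. Moreover,
\[
(h\sigma)^2\le\delta\sigma^2\le4C_1Kc_*^2.
\]
As $c_*$ is chosen after $K$, we may assume that $h\sigma$ and $\delta\sigma^2$ are as small as needed.

With $\lambda=\sqrt\delta$ we have $V\le C(\lambda\|\nabla G(x_k,\cdot)\|+\lambda^2)$ and $\sigma\lambda^a\le\sigma^{1-a}\le\Gamma$. So Lemma~\ref{lem:point}(ii) gives, for all $y$,
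\begin{equation}\label{eq:small}
\sigma\|H(x_k,y)\|\min\{1,V(y)/|A(y)|\}\le C\Gamma.
\end{equation}
Also, changing the first argument of $H$ by $\Ord(h)$ changes its integral over any subset of $I_k$ by at most $Ch\sigma\le C\Gamma$.

\emph{Step 2: free points and gates.} Call $y\in\RR$ \emph{free} if $|A(y)|\ge30V(y)$, and a \emph{gate} if $|A(y)|\le3V(y)$. By \eqref{eq:small}, the times at which $\theta$ is not free contribute at most $C\Gamma$ to the gain of any subinterval of $I_k$. So for large $K$ the phase visits free points.

By \eqref{eq:model}, a free point can be passed only in the direction of the sign of $A$, and hence only once. Suppose that $A>0$ at the first free point visited, and put $\iota_k=1$. The opposite case, with $\iota_k=-1$, follows by the reflection $\theta\mapsto-\theta$. Each point that is visited later lies to the right, and is first reached after that visit with $\theta'\ge0$. So $A\ge-V$ there. Hence all free points visited have $A>0$, and they are visited in increasing order. Let $J$ be the closed interval between the first and the last of them. Then
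\begin{equation}\label{eq:J}
A\ge-V\ \text{ on }J,\qquad A\ge30V\ \text{ at both ends of }J.
\end{equation}

\emph{Step 3: crossing a gate takes time.} Let $y\in J$ be a gate. Put $v=V(y)$ and $\rho=7v\sigma$, and let $\Lambda$ be a Lipschitz constant for $\partial_yA$ on $Z=[y-\rho,y+\rho]$. We claim that
\begin{equation}\label{eq:gate}
49\Lambda v\sigma^2\ge1.
\end{equation}
Suppose not. Then $\Lambda\rho^2<v$, so on $Z$ the function $A$ is within $v/2$ of its tangent line at $y$. Also $|V-v|\le Ch\rho\le v/2$ on $Z$, because $h\sigma$ is small.

If $|\partial_yA(y)|\rho>6v$, consider the half of $Z$ on which the tangent line lies below $A(y)$. There $A\le3.5v<30V$, so this half contains no end of $J$ and lies in $J$. At its far end $A<-2.5v<-V$, contrary to \eqref{eq:J}. Therefore $|\partial_yA(y)|\rho\le6v$, and $|A|\le9.5v<30V$ on $Z$. Hence $Z\subset J$, and the phase crosses $Z$ with speed at most $11v$. This takes time at least $14\sigma/11>\sigma$, a contradiction. So \eqref{eq:gate} holds.

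Taking $\Lambda=C$ in \eqref{eq:gate} and using that $\delta\sigma^2$ is small, we get $v\ge10\delta$. Thus, at every gate in $J$,
\begin{equation}\label{eq:gate2}
9\delta\le h|B|,\qquad V\le\tfrac{10}9h|B|,\qquad |A|\le4h|B|.
\end{equation}

\emph{Step 4: a large gain needs an opening gate and a closing gate.} Let $I\subset I_k$ be a subinterval in which a free point is visited. Let $J(I)\subset J$ be the interval between the first and the last free points visited during $I$. We claim that the gain of $I$ is at most $C\Gamma$ unless $J(I)$ contains a gate with $B>0$ and a gate with $B<0$.

At a cost of $C\Gamma$, we may shorten $I$ so that it begins and ends at those two visits. Then $\theta(I)=J(I)$. By \eqref{eq:gate2}, $B\ne0$ at the gates. If $B>0$ at all gates of $J(I)$, or if there are none, let $\xi=x_k+2he_k$. If $B<0$ at all of them, let $\xi=x_k-2he_k$. Put $\tilde A=G(\xi,\cdot)$, so that $|\tilde A-A|\le2V$. At a gate of $J(I)$, \eqref{eq:model}, \eqref{eq:J} and \eqref{eq:gate2} give
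\[
\tilde A\ge-V+2h|B|-\delta=V-3\delta\ge V/2.
\]
At the other points of $J(I)$ we have $A>3V$, so $\tilde A\ge A/3$. Hence $\tilde A\ge\frac16\max\{V,|A|\}$ on $J(I)$, and the ratio $\alpha=\theta'/\tilde A(\theta)$ satisfies
\[
|\alpha-1|\le3V/\tilde A\le18\min\{1,V/|A|\}.
\]
By \eqref{eq:small} and the sentence following it,
\[
\int_IH(x,\theta)\,d\tau=\int_IH(\xi,\theta)\,\alpha\,d\tau+\Ord(\Gamma)
=\int_{J(I)}\frac{H(\xi,y)}{G(\xi,y)}\,dy+\Ord(\Gamma).
\]
The last integral is the integral of $H(\xi,\cdot)$ along a frozen solution that crosses $J(I)$. The crossing takes time $\int_I\alpha\,d\tau\le19\sigma$. By \eqref{eq:frozen} the integral is $\Ord(\Gamma)$, which proves the claim.

\emph{Step 5: alternating gates force flatness.} Cut $I_k$ at the first times at which the gain from $\tau_k$ equals $iK\Gamma/5$, for $i=1,\dots,4$. Each of the five pieces has gain at least $K\Gamma/5$. For large $K$, Steps 2 and 4 give non-overlapping intervals $J_1,\dots,J_5$, in increasing order, and gates $y_i\in J_i$ at which the signs of $B$ alternate. Put
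\[
\theta_k=y_3,\qquad D=\min\{y_3-y_1,\ y_5-y_3\},\qquad \hat\ell=\max\big\{\omega(x_k,\theta_k),\ \beta_k^{1/(r-1)}\big\}.
\]
We show that $\hat\ell\le CD$. Assume $D=y_3-y_1$ and put $Y=[y_1,y_3]$. In the other case, use $[y_3,y_5]$ and the fourth piece in place of the second.

The function $B$ has two zeros in $Y$, so $|B|\le CD$ on $Y$. Since $9h^2\le9\delta\le h\beta_k$, we get $h\le CD$.

If $r>2$, Rolle's theorem and H\"older continuity give $|\partial_yB|\le CD^{r-2}$ and $|B|\le CD^{r-1}$ on $Y$. For $i=1,2$, the alternation of signs and \eqref{eq:gate2} give
\[
|A(y_{i+1})-A(y_i)|\le4h|B(y_{i+1})-B(y_i)|\le ChD^{r-2}(y_{i+1}-y_i).
\]
The second divided difference of $A$ at $y_1,y_2,y_3$ is therefore $\Ord(hD^{r-3})=\Ord(D^{r-2})$. So $|\partial_y^2A|\le CD^{r-2}$ at one point of $Y$, and hence on all of $Y$.

It remains to bound $b=\|\nabla G(x_k,y_3)\|$, for any $r\in[2,5/2]$. Suppose $b\ge C_2D$, with $C_2$ large. Then on $Y$ we have $b/2\le\|\nabla G(x_k,\cdot)\|\le2b$ and
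\[
|A|\le4h\beta_k+2bD\le CbD\le c_0b^2/4.
\]
Lemma~\ref{lem:point}(i) gives $\|H(x_k,\cdot)\|\le C|A|/b$ on $Y\supset J_2$. At free points $A(\theta)\le2\theta'$, and each is passed only once. So the times in the second piece at which $\theta$ is free contribute at most $CD/b+C\Gamma$ to its gain. By Step 2, its whole gain is at most $C\Gamma$. We now fix $K$ so large that this is impossible and that the earlier requirements on $K$ hold. Hence $b\le C_2D$, and $\hat\ell\le CD$ follows.

\emph{Step 6: choice of the scale.} Since $\nabla G$ is Lipschitz, and $\partial_y^2G$ and $\partial_yB(x,y)$ are $(r-2)$-H\"older when $r>2$, any two points $X,\tilde X\in\BB_R\times\TT$ satisfy
\begin{equation}\label{eq:omega}
\omega(\tilde X)\le C\big(\omega(X)+\|\tilde X-X\|\big).
\end{equation}
Let $\ell$ be the largest power of two not exceeding $c_2\hat\ell$. For small $c_2\le1$ we have $\ell\le\min\{1,D\}$, so $U_k\subset J$.

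If $r>2$ and $\hat\ell=\beta_k^{1/(r-1)}$, the interval is of type I. Otherwise $\hat\ell\le C\omega(x_k,\theta_k)$; for $r=2$ this uses $\beta_k\le Cb$. The points $(x(t),y)$ in (c) are then within $Cc_2\,\omega(x_k,\theta_k)$ of $(x_k,\theta_k)$. Fixing $c_2$ small and using \eqref{eq:omega} in both directions shows that the interval is of type II. This proves (c).

By \eqref{eq:omega}, $\omega(x_k,\cdot)=\Ord(\ell)$ within distance $\Ord(\ell)$ of $\theta_k$. Together with \eqref{eq:J} and $\beta_k\le C\ell^{r-1}$, this gives (a). The first two statements of (b) follow from \eqref{eq:gate2} and $h^2\le\delta$. Finally, at the gate $\theta_k$ we have $\rho\le8h\sigma\beta_k\le C\ell$, so \eqref{eq:gate} holds with $\Lambda=C\ell^{r-2}$. Since $v\sigma^2\le2\eps\sigma^3\beta_k$, the last statement of (b) follows. \hfill$\Box$

\subsection*{Proof of Lemma~\ref{lem:count}}

The number $K$ is now fixed. Until the last step, the constants do not depend on $c_*$. Put $\ell_\sigma=(\eps\sigma^3)^{-1/(2r-3)}$. By Lemma~\ref{lem:lock}(a) and (b), every short interval has
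\begin{equation}\label{eq:scales}
\ell\ge c\,\ell_\sigma,\qquad h\le C\ell.
\end{equation}
For each power of two $\ell\le1$, partition $[0,T]$ into $\lceil T/\ell\rceil$ equal intervals $W$, and $\TT$ into $\lceil2\pi/\ell\rceil$ equal arcs $Q$. Their lengths lie between $c\ell$ and $\ell$. Let $N_W$ be the number of indices $k<N_\eps$, short or not, with $t_k\in W$.

Group the short intervals into families. The members of a family share $\sigma$, $\ell$, the sign $\iota=\iota_k$, the sign of $B_k(\theta_k)$, the type, and the box $W\times Q$ of scale $\ell$ that contains $(t_k,\theta_k)$. For each member, $Q\subset U_k$ modulo $2\pi$.

\emph{Step 1: comparing two members.} Fix a family $\mathcal F$ and let $\beta=\min_{k\in\mathcal F}\beta_k$. For distinct $j,k\in\mathcal F$, put $\Delta=t_j-t_k$ and $\zeta=\eps\Gamma|j-k|$. Then $|\Delta|\le\ell$ and $\|x_j-x_k\|\le C|\Delta|$. Each intervening interval has gain at most $K\Gamma$, so \eqref{eq:phase} gives
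\begin{equation}\label{eq:dx}
x_j-x_k=\Delta e_k+\Ord(\Delta^2+\zeta)=\Delta e_j+\Ord(\Delta^2+\zeta).
\end{equation}
Apply the trapezoidal rule to the derivative of $G(\cdot,\theta_k)$ on the segment from $x_k$ to $x_j$. Its error is $\Ord(|\Delta|^r)$, and by Lemma~\ref{lem:lock}(a) the gradient is $\Ord(\ell)$ at both ends. With \eqref{eq:dx} we obtain
\begin{equation}\label{eq:trap}
A_j(\theta_k)=A_k(\theta_k)+\frac\Delta2\big(B_k(\theta_k)+B_j(\theta_k)\big)+E,\qquad |E|\le C(\ell^{r-2}\Delta^2+\ell\zeta).
\end{equation}

Suppose $|\Delta|\ge20h$. The sign of $B_k(\theta_k)$ is common to the family, so we can label the pair in such a way that $\iota\Delta B_k(\theta_k)<0$. Assume that both $|B_j(\theta_k)-B_k(\theta_k)|\le\beta_k/2$ and $|E|\le\beta_k|\Delta|/4$. Then \eqref{eq:trap} and Lemma~\ref{lem:lock}(b) give
\[
\iota A_j(\theta_k)\le4h\beta_k-\beta_k|\Delta|/2\le-6h\beta_k.
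\]
But Lemma~\ref{lem:lock}(a), applied to $I_j$, gives $\iota A_j(\theta_k)\ge-\frac32h\beta_k-\delta\ge-2h\beta_k$. So one of the two assumed inequalities fails, and in either case
\begin{equation}\label{eq:pair}
\beta\le C\big(|B_j(\theta_k)-B_k(\theta_k)|+\ell^{r-2}|\Delta|+\ell\zeta/h\big).
\end{equation}

\emph{Step 2: the size of a family.} There is a number $q$, depending only on $\mathcal F$, such that
\begin{equation}\label{eq:q}
B_j(y)-B_k(y)=q\Delta+\Ord(\ell^{r-2}|\Delta|+\zeta),\qquad j,k\in\mathcal F,\ y\in Q.
\end{equation}
For $r=2$, take $q=0$ and use that $B$ is Lipschitz. For $r>2$, fix $o\in\mathcal F$ and take $q=e_o^\top\partial_x^2G(x_o,\theta_o)e_o$. Write
\[
B_j(y)-B_k(y)=\partial_xG(x_j,y)(e_j-e_k)+\big(\partial_xG(x_j,y)-\partial_xG(x_k,y)\big)e_k.
\]
The first term is $\Ord(\ell|\Delta|)$. In the second, the Hessian along the segment equals $\partial_x^2G(x_o,\theta_o)+\Ord(\ell^{r-2})$. Also $e_k=e_o+\Ord(\ell)$, and $x_j-x_k=\Delta e_o+\Ord(\ell|\Delta|+\zeta)$ by \eqref{eq:dx}. This proves \eqref{eq:q}.

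Let $\Delta_*\le\ell$ and $\zeta_*\le\eps\Gamma N_W$ be the values of $|\Delta|$ and $\zeta$ for the first and last members of $\mathcal F$. For this pair, \eqref{eq:q} and Lemma~\ref{lem:lock}(a) give
\[
|q|\Delta_*\le C(\ell^{r-1}+\zeta_*).
\]
Order the members by time. Each lasts more than $h/2$ in slow time, so members $40$ places apart have $|\Delta|\ge20h$. For such a pair, \eqref{eq:scales}, \eqref{eq:pair} and \eqref{eq:q} give
\[
\beta\le C\big((|q|+\ell^{r-2})|\Delta|+\ell\zeta/h\big).
\]
Select every fortieth member and add these inequalities over consecutive selected members. Both $|\Delta|$ and $\zeta$ are additive, so
\[
\Big\lfloor\frac{\#\mathcal F-1}{40}\Big\rfloor\beta\le C\big(\ell^{r-1}+\ell\zeta_*/h\big).
\]
Now use $c\,\ell^{2-r}/(\eps\sigma^3)\le\beta\le C\ell^{r-1}$, $h=\eps\sigma$ and $\eps\Gamma\le S^{-2}$. The result is
\begin{equation}\label{eq:family}
\#\mathcal F\le C\frac{\ell^{r-1}}\beta+C\Big(\frac\sigma S\Big)^2\ell^{r-1}N_W.
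\end{equation}

\emph{Step 3: summation over the boxes.} Fix $\sigma$. Each box carries at most eight families.

For type I, the first term of \eqref{eq:family} is at most $C$. There are $\Ord(\ell^{-2})$ boxes of scale $\ell$, so by \eqref{eq:scales} these terms add up to at most $C\ell_\sigma^{-2}$. The sum of $\ell^{r-1}N_W$ over all boxes of scale $\ell$ is at most $C\ell^{r-2}N_\eps$. Since type I occurs only for $r>2$, the sum over all scales is at most $CN_\eps$.

On a box that carries a family of type II, $\omega(x(t),y)$ is comparable to $\ell$. So each point of $[0,T]\times\TT$ lies in at most $C$ such boxes, counting all scales together. Adding their areas gives $\sum\ell^2\le C$. Adding, for each $t_k$, the lengths of their arcs above $t_k$ gives $\sum\ell^{r-1}N_W\le\sum\ell N_W\le CN_\eps$. Moreover, by Lemma~\ref{lem:lock}(b), \eqref{eq:scales} and $r\le5/2$,
\[
\ell^{r-1}/\beta\le C(\ell/\ell_\sigma)^{2r-3}\le C\ell^2\ell_\sigma^{-2}.
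\]
Combining the two types, the number of short intervals with the given $\sigma$ is at most
\[
C(\eps\sigma^3)^{2/(2r-3)}+C(\sigma/S)^2N_\eps.
\]

\emph{Step 4: conclusion.} Sum over the powers of two $\sigma\le2c_*S$. At most $T/(c_*\eps S)+1$ intervals are not short, so
\[
N_\eps\le\frac T{c_*\eps S}+1+C(\eps S^3)^{2/(2r-3)}+Cc_*^2N_\eps.
\]
The second inequality in \eqref{eq:S} is equivalent to $(\eps S^3)^{2/(2r-3)}\le1/(\eps S)$. Fix $c_*$ so small that Lemma~\ref{lem:lock} applies and $Cc_*^2\le1/2$. Since $N_\eps$ is finite and $\eps S\le1$, we conclude that $N_\eps\le C/(\eps S)$. \hfill$\Box$

\end{document}
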